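# A Charging Proof of the IterTrain Cost Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

IterTrain, due to Dutt, Wang, Narasayya and Chaudhuri, builds a selectivity model by repeatedly enlarging and cross-validating a pool of labeled examples. Their main theorem bounds its cost by $(1+1/\sqrt{r+1})^2$ times the cost of knowing the right pool size in advance, where $r$ is the ratio of labeling cost to cross-validation cost. Their analysis assumes linear costs and a pool that starts below the right size, grows geometrically, and stops growing once it is large enough. Under the same assumptions, we prove the theorem with one charge, borrowed from the analysis of resizable arrays. The proof needs no formula for a geometric sum and no minimization. It explains why the ratio is a square, and it gives the same constant for integer pool sizes.

## 1. INTRODUCTION

A supervised selectivity estimator learns from queries labeled with their result sizes. Labels are expensive, and the number needed is not known in advance. One therefore labels examples in batches and tests the model after each batch. Large batches waste labels, while small batches waste tests.

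### 1.1 Iterative model construction

Dutt et al. [3] balance the two kinds of waste by multiplying the pool size by $c=1+1/\sqrt{r+1}$ after every unsuccessful cross-validation. Their Theorem 1 gives an approximation ratio equal to $c^2$. They obtain it by computing a bound for every step size and then minimizing that bound. The square appears only when the minimum is simplified.

### 1.2 Contributions

We work in the model of the original proof: linear costs, geometric growth from a pool that is too small, and no growth once the pool is large enough.

**A direct proof.** We obtain the two factors of $c$ separately. The procedure labels fewer than $c$ times the necessary number of examples, and it pays at most $c$ times the necessary price for each. The second fact comes down to the identity $t^2s=t\cdot ts$. The charging technique is standard [2, 6, 7], and our contribution is its application to this theorem.

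**Consequences of the same charge.** The argument also recovers the bound of [3] for other step sizes and the optimality of $c$ among them. It further shows that, for integer initial and optimal sizes, rounding each pool size up leaves the guarantee unchanged. The main proof uses neither consequence.

**Organization.** Section 2 recalls the original argument, and Section 3 states the model. Section 4 contains the proof and its consequences. Section 5 discusses related work, and Section 6 concludes.

## 2. BACKGROUND

Let $s_0$ be the initial pool size and $s^*$ the optimal one. The proof in [3, Section 4.1.3] takes an arbitrary step size $c>1$ and proceeds as follows.

1. It introduces the first index $z$ with $c^zs_0\ge s^*$ and writes the cost as a sum over rounds.
2. It evaluates the geometric sum as $s_0(c^{z+1}-1)/(c-1)$.
3. It eliminates $z$ and $s_0$ to obtain the ratio
$$\frac{rc+c^2/(c-1)}{r+1}. \tag{1}$$
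4. It minimizes (1) over $c$, leaving the calculation to the reader.

This argument is already short, and we know of no other published proof of the theorem. One can shorten it by substituting the prescribed $c$ instead of minimizing. That still requires the geometric sum and the simplification of (1) at $c=1+1/\sqrt{r+1}$. The proof below never indexes the rounds and never forms (1).

## 3. PROBLEM DESCRIPTION

### 3.1 Notations

Fix the order of the training examples, so that a run is deterministic. The model has three parts.

**(A1) Linear costs.** The cost of a cross-validation is a fixed positive multiple of the pool size. Per example, labeling costs $r\ge0$ times as much as cross-validation.

**(A2) Geometric growth.** The run begins by labeling $s_0>0$ examples. Each round cross-validates the current pool, of size $s$. The run then either stops or labels $(c-1)s$ new examples, adds them to the pool, and starts another round.

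**(A3) Stopping.** The optimal size satisfies $s^*>s_0$, and a pool is enlarged only if its size is below $s^*$.

The proof in [3] uses these assumptions when it writes down the cost of the run $s_0,cs_0,\dots,c^zs_0$. Like that proof, we allow real pool sizes. A pool of size $s$ can be viewed as the interval $(0,s]$, with "per example" meaning per unit of length. The pseudocode in [3] also has a branch that jumps to a maximum budget. Their proof does not analyze that branch, and we discuss it in Section 4.3.

### 3.2 Problem Statement

Let $C$ be the total labeling and cross-validation cost of the run. Let $C_{opt}$ be the cost of labeling $s^*$ examples and cross-validating them once. The task is to bound $C/C_{opt}$.

## 4. COST OF MODEL CONSTRUCTION

### 4.1 Charging cross-validation to new examples

THEOREM 1 (Dutt et al. [3]). *Under (A1)–(A3), IterTrain with step size $c=1+\sqrt{\frac1{r+1}}$ satisfies*
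$$C<\left(1+\sqrt{\frac1{r+1}}\right)^2C_{opt}.$$

PROOF. Write $c=1+t$. Take the cost of labeling and cross-validating one example as the unit. Then $C_{opt}=s^*$, and cross-validation alone costs $\frac1{r+1}=t^2$ per example.

By (A3), the final pool has size $n<cs^*$. All the labels and the last cross-validation together cost $n$. Any earlier cross-validation, on $s$ examples, costs $t^2s$ and is followed by $ts$ new examples, so charging $t$ to each of them pays for it. No example is new twice. Hence
$$C\le n+tn=cn<c^2s^*. \qquad\square$$

One factor of $c$ pays for overshooting $s^*$, and the other pays for unsuccessful tests. For instance, $r=99$ gives $t=0.1$. An unsuccessful cross-validation on 1000 examples costs 10 units, which the next 100 examples share. The run thus buys at most 10% too many examples at a surcharge of at most 10%, for a ratio of $1.1^2$.

### 4.2 Other step sizes

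Dutt et al. also show that their step size minimizes (1). The charge recovers this, and shows that (1) is the exact worst-case ratio. We keep the unit of cost and the notation $t=1/\sqrt{r+1}$.

PROPOSITION 1. *Fix $s_0$ and a step size $c=1+u$ with $u>0$. The supremum of $C/C_{opt}$ over all $s^*$ and all runs satisfying (A1)–(A3) is*
$$(1+u)\left(1+\frac{t^2}{u}\right)=(1+t)^2+\frac{(u-t)^2}{u}. \tag{2}$$
*In particular, $1+t$ is the unique best geometric step size.*

PROOF. A cross-validation of cost $t^2s$ is now followed by $us$ new examples, so each is charged $t^2/u$. Every example beyond the first $s_0$ is charged exactly once, which gives
$$C=n+\frac{t^2}{u}(n-s_0).$$
Since $n<(1+u)s^*$, the left side of (2) is an upper bound on $C/s^*$.

To approach it, place $s^*$ just above a large size in the schedule, and let the run stop at the next size. Then $n/s^*$ can be made arbitrarily close to $1+u$, with $s_0/s^*$ arbitrarily close to $0$. Finally, both sides of (2) expand to $1+t^2+u+t^2/u$. □

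The left side of (2) is (1) with $c=1+u$, since (1) equals $c+t^2c/(c-1)$.

### 4.3 Practical considerations

We return to $c=1+t$, keep (A1) and (A3), and consider two departures from (A2).

**Integer sizes.** Suppose that $s_0$ and $s^*$ are integers and that each enlargement replaces $s$ by $\lceil cs\rceil$. The batch has at least $ts$ examples, so a charge of $t$ each still suffices. An enlargement occurs only when $s+1\le s^*$, and then
$$\lceil cs\rceil<cs+1<c(s+1)\le cs^*.$$
The proof of Theorem 1 therefore applies with the same constant.

**A maximum budget.** With a budget of $m$ examples, the last enlargement may be capped at $m$ or may jump directly to $m$. Suppose that it goes from $s<s^*$ to any size $n\in[s,cs^*]$, and that at most one cross-validation follows. The labels and that cross-validation cost at most $n$. The cross-validation at size $s$ costs $t^2s$, and the earlier ones cost at most $ts$ in total, by the charge. Thus
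$$C\le n+t^2s+ts=n+tcs<cs^*+tcs^*=c^2s^*.$$
This covers a final capped step. It also covers a final jump when $m\le cs^*$, which includes the intended case in which the budget is too small to reach $s^*$.

Some restriction on jumps is necessary. After a mistaken jump to $m>c^2s^*$, labeling and cross-validating the pool already cost more than $c^2C_{opt}$.

## 5. RELATED WORK

Theorem 1 and the step size are due to Dutt et al. [3]. Earlier, Provost, Jensen and Oates [4] proved that geometric sampling schedules are asymptotically optimal. Sabharwal, Samulowitz and Tesauro [5] use rounded and capped geometric schedules to allocate data among learners, and the factor $c^2/(c-1)$ appears in their analysis.

For $r=0$, the model is the online bidding problem, and Theorem 1 becomes the folklore result that doubling is 4-competitive. Chrobak, Kenyon, Noga and Young [1] present that result, proved by a geometric sum, together with a matching deterministic lower bound.

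The closest precedent for our argument is the accounting method of amortized analysis [6], as applied to dynamic tables [2, Section 17.4]. There, newly inserted items pay for copying the table. Tarjan and Zwick [7, Section 3.1] describe the calculation for a general growth factor $1+\alpha$. In our proof, cross-validation plays the role of copying, and its cost is charged to the batch that follows it.

## 6. CONCLUSION

In the cost model of [3], the IterTrain guarantee follows from letting each batch of examples pay for the unsuccessful test that requested it. At the prescribed step size, the surcharge per example equals the growth rate $t$ of the pool, and the ratio is therefore $(1+t)^2$.
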